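\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cone}{cone}

\title{Metric Regularity of H\"older Mappings That Raise Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lipschitz mapping from $\R^n$ to $\R^m$ can be metrically regular only if $m\le n$. We find the critical smoothness for this rule. For $3\le n<m$ and every $\beta<(n-1)/(m-1)$, we construct a locally $\beta$-H\"older mapping $f:\R^n\to\R^m$ such that $d(x,f^{-1}(y))\le\|y-f(x)\|$ for all $x$ and $y$. Above this exponent, H\"older metric regularity of any order is impossible, even in a single tangent direction. For $n\le2$, no continuous metrically regular mapping raises dimension. Consequences for coderivatives, perturbed equations and optimal value functions are given.
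\end{abstract}

\section{Introduction}

Metric regularity is the substitute, in nonsmooth analysis, for surjectivity of the derivative. It is characterized by slopes and coderivatives, it survives small Lipschitz perturbations, and it makes solution sets depend on the right-hand side in a Lipschitz way. None of these facts requires the mapping itself to be Lipschitz; see the monographs \cite{DR,Io,Mo}.

H\"older versions of the property were developed by Borwein and Zhuang \cite{BZ} and by Frankowska and Quincampoix \cite{FQ}, and directional versions in \cite{AAI,Gf}. Ngai, Tron and Th\'era \cite{NTT} combined the two. They gave slope and coderivative conditions for arbitrary closed multifunctions, and used directional regularity as a constraint qualification in sensitivity analysis.

This generality raises a basic question. A surjective derivative requires at least as many unknowns as equations. Does metric regularity, in any of these forms, impose the same requirement on a continuous mapping $f:\R^n\to\R^m$?

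For locally Lipschitz or semialgebraic mappings it does, because these do not increase Hausdorff dimension. Bates, Johnson, Lindenstrauss, Preiss and Schechtman \cite{BJLPS} studied globally regular mappings under the name \emph{co-Lipschitz}. Their quotient mappings, which are in addition uniformly continuous on the whole space, do not raise dimension either. On the other hand, Anderson \cite{An}, Keldysh \cite{Ke}, Wilson \cite{Wi} and Walsh \cite{Wa} obtained continuous \emph{open} mappings that raise dimension. These theorems give no rate of openness and no rate of continuity. For mere surjectivity, the optimal H\"older exponent is $n/m$, and it was recently shown to be attained \cite{BP,Sh}. We know of no earlier continuous mapping between Euclidean spaces that raises dimension and is H\"older metrically regular of some order.

The aim of this article is to answer the question. For $m>n$, continuous metrically regular mappings $\R^n\to\R^m$ exist exactly when $n\ge3$. The supremum of their H\"older exponents is then
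\[
\frac{n-1}{m-1}.
\]
The same critical exponent governs openness, directional H\"older regularity of every order, and global Lipschitz regularity. For example, four equations in three unknowns can satisfy the coderivative criterion everywhere, with data of any H\"older class below $2/3$. We do not decide whether the supremum is attained.

The construction borrows two ideas. Joining pieces of level sets by thin tubes, which can avoid each other when $n\ge3$, comes from the topological work just cited. Self-similar extension into many small cubes, with only their number controlled, is used by Kaufman \cite{Ka} and by Wenger and Young \cite{WY}. We add two ingredients. First, the small cubes communicate only through the $(m-1)$-dimensional boundaries of their ranges, which gives the sharp exponent. Second, an iteration turns regularity up to an additive error into exact regularity, with summable losses in the modulus.

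Section 2 fixes the notation, and Section 3 proves the necessary conditions. Section 4 establishes an extension theorem, from which the main result, Theorem~\ref{main}, is derived in Section 5. Applications are given in Section 6, and conclusions in Section 7.

\section{Notations and Preliminaries}

The source space $\R^n$ carries the sum norm and the target space $\R^m$ the maximum norm. Both are written $\|\cdot\|$, and they define the balls $B(x,r)$, $\bar B(x,r)$ and the length $\len$ of curves. Our main results do not depend on this choice. The maximum norm of a source variable is written $|\cdot|_\infty$. A \emph{level curve} of a mapping is a curve on which it is constant. We put
\[
Q=[-1,1]^n,\qquad P=[-1,1]^{n-1},\qquad Y=[-1,1]^m.
\]

Let $\gamma\in\,]0,1]$ and $\bar y=f(\bar x)$. The mapping $f$ is \emph{metrically $\gamma$-regular} at $\bar x$ if, for some $\tau>0$,
\begin{equation}\label{reg}
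d(x,f^{-1}(y))\le\tau\|y-f(x)\|^\gamma
\end{equation}
for all $(x,y)$ near $(\bar x,\bar y)$. When $\gamma=1$ it is \emph{metrically regular}.

\begin{definition}[\cite{NTT}]\label{dir}
The mapping $f$ is metrically $\gamma$-regular at $\bar x$ \emph{in the direction} $(u,v)$ if there are $\tau,\delta>0$ such that \eqref{reg} holds whenever $h=(x-\bar x,y-\bar y)$ satisfies
\[
\|h\|<\delta,\qquad h\in\cone B((u,v),\delta),\qquad \|y-f(x)\|\le\delta\|h\|^{1/\gamma}.
\]
\end{definition}

We call $(u,v)$ \emph{tangent} if it is a limit of vectors $\lambda_k(x_k-\bar x,f(x_k)-\bar y)$ with $\lambda_k>0$ and $\bar x\ne x_k\to\bar x$. The direction $(0,0)$ is always tangent.

Except in Section 3, we assume from now on that
\[
3\le n<m,\qquad 0<\alpha<\frac{n-1}{m-1}.
\]
We write $[g]_A$ for the $\alpha$-H\"older seminorm of $g$ on $A$. The letter $C$ denotes constants that depend only on $n,m,\alpha$.

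A \emph{body of size $\ell$} is a set $S\subset\R^m$ which, for some point $a$, is a finite union of compact convex sets that contain $\bar B(a,\ell)$ and lie in $\bar B(a,20\ell)$. The gauge $p$ of $S-a$ is a minimum of $\ell^{-1}$-Lipschitz functions, and $p(y)\ge\|y\|/(20\ell)$. Hence $y\mapsto a+\|y\|y/p(y)$ carries $(Y,\partial Y)$ onto $(S,\partial S)$, and it is $C$-bi-Lipschitz after division by $\ell$.

\begin{lemma}\label{cable}
Let $S$ be a body of size $\ell$. Every $\alpha$-H\"older mapping $g:\partial P\to S$ has an extension $P\to S$ whose range contains $\partial S$ and whose seminorm is at most $C([g]_{\partial P}+\ell)$.
\end{lemma}

\begin{proof}
We may take $S=Y$. Since $\alpha(m-1)<n-1$, there are integers $k,q\ge2$ with $q^{m-1}\le k^{n-1}$ and $q\ge(2k)^\alpha$. Form a Cantor set in $[0,1/2]$ by repeatedly keeping every second one of $2k$ equal subintervals, and let $E$ be its $(n-1)$-fold product. In each generation, map the $k^{n-1}$ subpieces of a piece of $E$ onto the $q^{m-1}$ subcubes of a $q$-adic cube. This defines an $\alpha$-H\"older surjection $E\to[0,1]^{m-1}$. Compose it with a Lipschitz surjection onto $\partial Y$. Together with $g$, this gives a mapping on $E\cup\partial P$. Extend each coordinate by McShane's formula and truncate to $[-1,1]$.
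\end{proof}

An \emph{embedded cube} is the image of $Q$ under a smooth embedding of a neighborhood of $Q$ into $\R^n$, taken with its coordinates $(s,z)\in[-1,1]\times P$. Its \emph{axis} is the arc $z=0$. Rectangular parts of it receive coordinates by affine rescaling. We use three standard facts of differential topology \cite[Chapters 3, 4 and 8]{Hi}.

\begin{enumerate}
\item[(T1)] Since $n\ge3$, finitely many smooth arcs can be made disjoint by a small perturbation. Removing them from a connected open set leaves it connected.
\item[(T2)] A smooth arc is the axis of arbitrarily thin embedded cubes. If product coordinates are given along finitely many disjoint subarcs, the cube can be chosen to agree with them, up to dilations and reflections of $z$.
\item[(T3)] Given two families of $N$ disjoint, positively oriented embedded cubes in $\inte Q$, some diffeomorphism of $Q$, equal to the identity near $\partial Q$, carries the first family to the second and respects their coordinates.
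\end{enumerate}

\section{Restrictions Imposed by Directional H\"older Metric Regularity}

\begin{theorem}\label{upper}
Let $m\ge2$, and let $f$ be a $\beta$-H\"older mapping from an open subset of $\R^n$ to $\R^m$. Suppose that $f$ is open on some nonempty open set, or that it is metrically $\gamma$-regular at some point, for some $\gamma$, in a tangent direction. Then $\beta\le(n-1)/(m-1)$.
\end{theorem}

\begin{proof}
In the second case take the points $x_k$ from the definition of a tangent direction. For large $k$, the three conditions in Definition~\ref{dir} hold on a neighborhood of $(x_k,f(x_k))$. Then \eqref{reg} shows that $f$ is open near $x_k$.

In both cases, therefore, $f$ is open on the interior of a closed cube $A$. The compact set $f(A)$ has interior points, and $\partial f(A)\subset f(\partial A)$. The sets $f(A)$ and $\partial f(A)$ have the same projection to $\R^{m-1}$. Comparing Hausdorff dimensions, we get
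\[
m-1\le\dim f(\partial A)\le(n-1)/\beta.\qedhere
\]
\end{proof}

\begin{theorem}\label{plane}
If $n\le2$ and $m>n$, a continuous mapping from an open subset of $\R^n$ to $\R^m$ is nowhere metrically regular.
\end{theorem}

\begin{proof}
Suppose that $f$ is metrically regular at $\bar x$. We lift segments as in \cite{BJLPS}. Let $x$ be near $\bar x$ and let $e\in\R^m$ be small. Solve $f(x_j)=f(x)+je/k$ successively for $j=1,\dots,k$, with $x_0=x$ and $\|x_j-x_{j-1}\|\le2\tau\|e\|/k$. As $k\to\infty$, the Arzel\`a--Ascoli theorem gives a curve $\xi$ with $\xi(0)=x$ and $f(\xi(t))=f(x)+te$ on $[0,1]$.

A triod is a union of three arcs that meet only at a common endpoint. By the preceding paragraph, $f$ has a continuous right inverse on every small triod of segments near $f(\bar x)$. Its image is a triod in $\R^n$, which is impossible for $n=1$. For $n=2$ and $m\ge3$, triods in parallel planes yield uncountably many disjoint triods in $\R^2$. This contradicts Moore's theorem \cite{Moo} that every disjoint family of plane triods is countable.
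\end{proof}

\section{H\"older Extensions with a Curve Lifting Property}

For an integer $b\ge2$ put
\[
\eps=\frac1{2b},\qquad r=b^{-1/\alpha},\qquad Y_v=v+2\eps Y,\qquad
\Lambda=\{v\in\eps\Z^m:\ Y_v\subset Y\}.
\]
Elements of $\Lambda$ are called \emph{labels}. Two labels are \emph{adjacent} if $\|v-v'\|=\eps$. Let $\pi:\Lambda\to\Lambda$ move each nonzero coordinate by $\eps$ towards $0$. This mapping is nonexpansive.

The next lemma is one generation of a self-similar construction. We need no estimate for its constant $K$, because $K$ is not passed on to the next generation.

\begin{lemma}\label{step}
There is $H_0=H_0(n,m,\alpha)$ such that, for every $H\ge H_0$ and every sufficiently large $b$, the following holds with some $K=K(H,b)$.

Let $g:\partial Q\to Y$ satisfy $[g]_{\partial Q}\le H$. Then there are cubes $Q_i=x_i+rQ\subset Q$, at distance at least $r$ from each other and from $\partial Q$, labels $v_i$, and an extension $G:D\to Y$ of $g$ to $D=Q\setminus\bigcup_i\inte Q_i$, with these properties.
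\begin{enumerate}
\item[(a)] $[G]_D\le K$, $\ G(\partial Q_i)\subset Y_{v_i}$, and $[G]_{\partial Q_i}\le H_0$.
\item[(b)] Every point of $D$ is joined to some $Q_i$ by a level curve of length at most $K$.
\item[(c)] Call $Q_i$ and $Q_j$ \emph{linked} if $Y_{v_i}\cap Y_{v_j}\neq\emptyset$ and, for each $y\in\partial(Y_{v_i}\cap Y_{v_j})$, they are joined by a curve in $G^{-1}(y)$ of length at most $K$. Any two cubes with the same label are connected by at most $C\log b$ links through cubes with that label. If $v,v'$ are adjacent, some cube labeled $v$ is linked to some cube labeled $v'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first work with disjoint embedded cubes, called \emph{boxes}, in place of the $Q_i$. Each box has a label $v$ and satisfies
\begin{equation}\label{box}
G\in Y_v\ \text{ and }\ [G]\le C\eps\quad\text{on its boundary, in its own coordinates.}
\end{equation}

\emph{Step 1: a first extension.}
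Subdivide $\partial Q$ by a regular grid into at most $C(Hb)^{(n-1)/\alpha}$ cubes $T$ of dimension $n-1$, with $H(\operatorname{diam}T)^\alpha\le\eps$. For a grid vertex $p$, define $v(p)\in\Lambda$ by rounding each coordinate of $g(p)$ down to $\eps\Z$ and truncating to $[-1+2\eps,1-2\eps]$. For vertices $p,p'$ of $T$,
\[
\|v(p)-v(p')\|\le\eps,\qquad g(T)\subset Y_{v(p)}.
\]

Identify $Q\setminus\inte\frac12Q$ radially with $\partial Q\times[-1,2b]$, so that $\partial Q$ corresponds to $t=-1$. The sets $T\times[j,j+1]$ with $0\le j<2b$ are the \emph{cells}. For $j\ge1$, give the vertex $(p,j)$ the label $\pi^{j-1}v(p)$. This label is $0$ when $j=2b$. For $t\ge1$, let $g_1$ be the multilinear interpolation of the labels. For $0\le t\le1$, put $g_1(\omega,t)=(1-t)g(\omega)+tg_1(\omega,1)$.

For $0\le\theta\le1$, let $\kappa_\theta:[0,1]\to[0,1]$ be $0$ on $[0,\theta/3]$, $1$ on $[1-\theta/3,1]$, and affine in between. Write $\kappa=\kappa_1$. Identify each $T$ with $[0,1]^{n-1}$ and each cell with $[0,1]^n$, and let these functions act coordinatewise. Define
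\[
G(\omega,t)=g(\kappa_{1+t}(\omega))\ \text{ for }t\le0,\qquad
G=g_1\circ\kappa\ \text{ on each cell},\qquad
G=0\ \text{ on }\tfrac12Q.
\]
The definitions agree on common faces, and $G$ extends $g$.

In each cell take the box $[1/4,3/4]^n$, and give it the label of one labeled vertex of the cell. The labels in a cell differ by at most $2\eps$, so \eqref{box} holds. Every point of a cell is joined to its box by a level segment. Every point of $\frac12Q$ is joined in the same way to a cell. A point $(\omega,t)$ with $t<0$ reaches a cell as follows: with $a=\kappa_{1+t}(\omega)$ and $\theta=1+t$, move $\omega$ to $\theta/3+(1-2\theta/3)a$, and then let $\theta$ increase to $1$. Thus (b) holds.

\emph{Step 2: a graph of level regions.}
Let $U$ be the interior of $\frac12Q\cup\{t\ge2/3\}$. On $U$, the mapping $G$ depends only on the labels $v(p)$. All later changes take place in $U$. At each stage, let $\Omega$ be the open set of points of $U$ that lie in no box and near which $G$ is constant. We keep track of two kinds of objects.

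\begin{itemize}
\item A \emph{port} of a box is an $(n-1)$-cube in $U$, interior to one face of the box, near which $G$ is constant. Its side is at least $1/C$ in the coordinates of the box.
\item An \emph{edge} is an embedded cube in $U$, missing the boxes, on which $G$ is a $C\eps$-Lipschitz function of $s$ alone. This function is constant near $s=\pm1$ and runs through the segment between two equal or adjacent labels.
\end{itemize}

The \emph{terminals} are the ports and the endpoints of the axes of the edges. Each terminal lies in, or borders, one component of $\Omega$. The terminals of one component form a \emph{node}, whose label is the value of $G$ there. Nodes and edges form a finite graph.

Initially, give each box a port in its corner next to the vertex that supplied its label. For each side of a cell in $\{t\ge1\}$, written as $[0,1]\times\{0\}$, take the edge $[1/6,5/6]\times[1/12,1/6]^{n-1}$. All terminals next to a given vertex belong to one node. Hence the graph is connected, and every box has a port in a node with its own label. Both properties will be preserved.

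We shall use two operations. Before each, fix finitely many arcs: the axes of the edges, and arcs through $\Omega$ that connect the terminals of each node. The operation will not change $G$ near these arcs or near the old boxes, and the new box will miss them. So no node is split, and the old edges survive after being made thinner.

\emph{Sprouting.} Given a node labeled $v$ and an adjacent label $v'$, take a small cube in the corresponding component of $\Omega$, missing the fixed arcs. In its coordinates $x\in Q$, redefine
\[
G(x)=v'+\kappa(|x|_\infty)(v-v').
\]
Add the edge $[-3/4,-1/4]\times\frac18P$. Add also the box $[1/4,3/4]\times\frac18P$, with label $v$ and with a port on each of the faces $x_1=1/4$ and $x_1=3/4$. This attaches a new node labeled $v'$ to the given node, and the new box has a port in both.

\emph{Merging.} Suppose that two distinct nodes with the same label $v$ are joined by a path of at most four edges. By (T1), there is a smooth arc that starts on the fixed arcs of the first node, ends on those of the second, and otherwise misses all fixed arcs. It crosses the edges of the path along generic lines parallel to their axes, and runs through $\Omega$ in between.

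By (T2), it is the axis of a thin embedded cube on which $G(s,z)=c(s)$. We choose the parameter so that $c$ is $C\eps$-Lipschitz and $c(s)=v$ for $|s|\ge1/2$. We take the cube so thin that it misses the boxes and that its part $|s|\le3/4$ misses the fixed arcs. Every node of the path is within two edges of an end, so $c(s)\in Y_v$. Redefine
\[
G(s,z)=v+\kappa(|z|_\infty)(c(s)-v).
\]
Add the box $[-3/4,3/4]\times[1/4,3/4]\times[-1/8,1/8]^{n-2}$, with label $v$ and a port on the face $z_1=1/4$. The axis now lies in $\Omega$, so the two nodes have become one, and it contains the new port.

Both operations preserve \eqref{box}. They also preserve (b), with a larger bound. Indeed, $G$ is unchanged on the boundary of the cube that is modified, and every point of that cube is joined within it to the new box by a level curve. For merging, move $s$ into $[-3/4,3/4]$, move $|z|_\infty$ into $[1/4,3/4]$, and then travel on the set where $s$ and $|z|_\infty$ are fixed. This set is connected because $n\ge3$. For sprouting, do the same with $|x|_\infty$. An old level curve that meets the modified cube is continued in this way from its first point of contact.

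\emph{Step 3: one node for each label.}
Choose a node $\hat0$ labeled $0$. For $v\ne0$, in order of increasing norm, sprout a node $\hat v$ labeled $v$ from $\widehat{\pi v}$. Next, for every ordered pair $(v,v')$ of adjacent labels, sprout a node labeled $v'$ from $\hat v$, and call the resulting box $B_{vv'}$. Then merge as long as possible. Each merging lowers the number of nodes, so the process stops.

\begin{claim}
At the end, the only nodes are the $\hat v$, $v\in\Lambda$.
\end{claim}

First, $\hat v$ and $\hat v'$ are neighbors whenever $v,v'$ are adjacent. We use induction on $\max\{\|v\|,\|v'\|\}$. The nodes $\widehat{\pi v}$ and $\widehat{\pi v'}$ are equal, or are neighbors by induction. The node labeled $v'$ sprouted from $\hat v$ is therefore within four edges of $\hat v'$, through $\hat v$, $\widehat{\pi v}$ and $\widehat{\pi v'}$. Since no merging is possible, it equals $\hat v'$.

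Now any neighbor of $\hat v$, say with label $v'$, is within two edges of $\hat v'$, so it equals $\hat v'$. The claim follows because the graph is connected.

The number of mergings is at most the number of vertices and sproutings together. Since $m<1+(n-1)/\alpha$ and $\alpha<1$, the total number $N$ of boxes satisfies
\begin{equation}\label{count}
N\le C\bigl(b\,(Hb)^{(n-1)/\alpha}+b^m\bigr)=o(r^{-n})\qquad(b\to\infty).
\end{equation}

\emph{Step 4: the links.}
For each label, arrange the boxes with this label in a balanced binary tree, and select the pairs that are neighbors in the tree. Select also all pairs $\{B_{vv'},B_{v'v}\}$. Each box belongs to at most four selected pairs. By the Claim, the two boxes of a pair have ports in a common node. Its label $u$ lies in the intersection $S$ of their target cubes, which is a body of size $\eps$.

Choose four disjoint subcubes of fixed relative size in each port. For each selected pair, join one subcube of each port by an embedded cube whose faces $s=\pm1$ are these subcubes, and which otherwise lies in $\Omega$. We require these faces to be parametrized by similarities in the coordinates of the boxes. Such cubes exist and can be taken disjoint: thicken disjoint arcs by (T1) and (T2), and widen them inside thin collars of the ports.

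On each of these cubes $G=u$. Replace it by $G(s,z)=\phi(z)$, where $\phi:P\to S$ is the extension of the constant $u$ given by Lemma~\ref{cable}. From now on $G$ is considered only outside the interiors of the boxes. Since $[\phi]_P\le C\eps$, condition \eqref{box} persists. The lines parallel to the axis are level curves. They preserve (b), and they link the two boxes.

\emph{Step 5: straightening.}
By \eqref{count}, for large $b$ there is room for $N$ cubes $Q_i$ separated as required. After reflecting the coordinates of some boxes, (T3) gives a diffeomorphism that carries the $Q_i$ to the boxes. Compose $G$ with it. Then \eqref{box} gives
\[
[G]_{\partial Q_i}\le C\eps r^{-\alpha}=C/2,
\]
which determines $H_0$. As $N\le r^{-n}$, the binary trees have diameter at most $C\log b$.

Finally, the seminorm and the lengths in Step 1 are bounded in terms of $H$ and $b$. Steps 2--5 add a H\"older mapping, extend level curves by finitely many segments in fixed charts, and apply a diffeomorphism. All these choices can be made to depend only on the family $(v(p))_p$. There are finitely many such families, so one $K$ serves for all $g$.
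\end{proof}

Let $\sigma$ be a curve starting at $G(x)$. A \emph{lift of $\sigma$ from $x$} is a curve starting at $x$ that $G$ maps into the trace of $\sigma$, and whose endpoint $G$ maps to the endpoint of $\sigma$.

\begin{theorem}\label{ext}
For every $H$ there is $A=A(n,m,\alpha,H)$ with the following property. Let $S$ be a body of size $\ell$, and let $g:\partial Q\to S$ satisfy $[g]_{\partial Q}\le H\ell$. Then $g$ has an extension $G:Q\to S$ with $[G]_Q\le A\ell$ such that:
\begin{enumerate}
\item[(i)] for every $x\in Q$, every rectifiable curve $\sigma$ in $S$ starting at $G(x)$ has a lift from $x$ of length at most $A(1+\len\sigma/\ell)$;
\item[(ii)] if $\sigma$ ends at $y\in\partial S$, this lift can be chosen to end at any prescribed point of $G^{-1}(y)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $S=Y$, $\ell=1$ and $H\ge H_0$. Fix a large $b$ and apply Lemma~\ref{step}. Since $br^\alpha=1$, the mappings
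\[
\partial Q\ni x\mapsto b\,(G(x_i+rx)-v_i)\in Y
\]
again have seminorm at most $H$. Apply the lemma to them, rescale, and continue indefinitely. At a point that lies in cubes of all generations, let $G$ be the common point of the corresponding nested target cubes. Then $G(Q_i)\subset Y_{v_i}$, and $G|_{Q_i}$ is a rescaled mapping of the same kind as $G$.

We first bound the H\"older quotient of two points $x\ne x'$. Rescaling preserves it, so we may assume that no $Q_i$ contains both. If $\|x-x'\|\ge r^2$, the quotient is at most $2b^2$. Otherwise, either both points lie in $D$, or, say, $x'\in D$ and $x\in Q_i$. In the latter case $x$ is too close to $\partial Q_i$ to lie in a cube of the second generation, and we split $[x,x']$ at $\partial Q_i$. In both cases the quotient is at most $2K$.

Define a \emph{$j$-lift} like a lift, but allow an error $2b^{-j}$ in both conditions on the values of $G$. We prove (i) and (ii) for $j$-lifts by induction on $j$, for all admissible $g$ at once, with $A$ independent of $j$. In (ii) the prescribed endpoint is to be reached exactly. For $j=0$, a segment will do if $A\ge2n$. Let $j\ge1$, and let $\sigma$ be defined on $[0,1]$.

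If $x\in D$, first go to some $Q_i$ by (b). Suppose that at time $t$ we are at a point with value $\sigma(t)$ in a cube labeled $v$. Let $[t,t']$ be the maximal interval on which $\sigma$ stays in $Y_v$.

\emph{Case $t'<1$.} For some coordinate $k$ and some sign, $\pm(\sigma_k-v_k)$ equals $2\eps$ at $t'$ and exceeds $2\eps$ at some later time. Hence $v'=v\pm\eps e_k$ is a label, and
\[
u:=\sigma(t')\in\partial Y_v\cap Y_{v'}\subset\partial(Y_v\cap Y_{v'}).
\]
By (c), at most $C\log b$ links lead through cubes labeled $v$ to a cube labeled $v'$, and each link contains a curve on which $G=u$. Since $u\in\partial Y_v$, the induction hypothesis (ii) applies in all the cubes labeled $v$. In the first, we lift $\sigma|_{[t,t']}$ so as to end at the first link. In each of the others, we lift the constant curve $u$ from one link to the next. We then continue with $v'$ and $t'$.

After this change of label, $|\sigma_k(t')-v'_k|=\eps$. So $\sigma_k$ must vary by at least $\eps$ before the next change in the coordinate $k$. There are therefore at most $m(1+\len\sigma/\eps)$ changes.

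\emph{Case $t'=1$.} For (i), apply the induction hypothesis in the present cube. For (ii), use (b) to join the prescribed point, if it lies in $D$, to a cube. Let $v''$ be the label of the cube so reached, or of the cube containing the point. Then $y\in Y_v\cap Y_{v''}$. One can pass from $v$ to $v''$ in at most four steps through adjacent labels whose target cubes contain $y$. Since $y\in\partial Y$, it lies on the boundary of all these cubes. So we reach the prescribed point through at most $C\log b$ links, exactly as above.

Altogether we make $V\le Cb\log b\,(1+\len\sigma)$ visits to cubes. A visit that lifts a subarc $\sigma'$ has length at most $rA(1+b\len\sigma')$ and error at most $2b^{-j}$. The total length is at most
\[
K(V+1)+rA(V+b\len\sigma)\le Cb\log b\,(K+rA)(1+\len\sigma).
\]
Since $\alpha<1$, we can fix $b$ at the outset so that $Crb\log b\le1/2$. The induction then closes for $A\ge2CKb\log b$. Letting $j\to\infty$, the Arzel\`a--Ascoli theorem gives exact lifts.
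\end{proof}

\section{Existence of Metrically Regular Mappings That Raise Dimension}

Put $w(x)=1+\|x\|$.

\begin{definition}
A mapping $f:\R^n\to\R^m$ has the \emph{$(L,\delta)$-lifting property} if, for all $x$ and $y$, the segment $[f(x),y]$ has a lift from $x$ of length at most $L\|y-f(x)\|+\delta$. It is of \emph{type $(L,\delta,H)$} if, in addition, $[f]_{\bar B(x,1)}\le Hw(x)$ for all $x$.
\end{definition}

Our aim is to make $\delta$ tend to $0$ while $L$ stays bounded. We pass back and forth between such mappings and multifunctions on a lattice $\rho\Z^n$. Two lattice points are \emph{neighbors} if their distance is $\rho$, and we write $Q_z=z+\frac\rho2Q$.

\begin{lemma}\label{real}
Let $\rho,\eta\in\,]0,1[$, $L\ge1$ and $f:\R^n\to\R^m$. Suppose that numbers $\ell_z>0$ and sets $F(z)\subset\R^m$, $z\in\rho\Z^n$, satisfy:
\begin{enumerate}
\item[(i)] $F(z)$ is a finite union of closed balls, each of which contains $\bar B(f(z),4\ell_z)$ and lies in $\bar B(f(z),20\ell_z)$;
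\item[(ii)] $(n\rho)^\alpha[f]_{\bar B(z,n\rho)}\le\ell_z$, and $\ell_{z'}\le2\ell_z$ for neighbors $z,z'$;
\item[(iii)] for each $y\in\partial F(z)$, some neighbor $z'$ of $z$ satisfies $\bar B(y,\rho/L)\subset F(z')$.
\end{enumerate}
Then there is a mapping $\tilde f$ with the $((1+C\eta)L,C\rho)$-lifting property such that, for all $z$,
\begin{equation}\label{cell}
\tilde f(Q_z)\subset F(z),\qquad [\tilde f]_{Q_z}\le C\ell_z(\eta\rho)^{-\alpha}.
\end{equation}
\end{lemma}

\begin{proof}
For neighbors $z,z'$, conditions (i) and (ii) show that $F(z)$ and $F(z)\cap F(z')$ are bodies of size $\ell_z$ containing $f(Q_z)$. Put $G=f$ on the $(n-2)$-dimensional faces of the cubes $Q_z$. Extend $G$ to each face $Q_z\cap Q_{z'}$ by Lemma~\ref{cable}, with $S=F(z)\cap F(z')$. Then $G(\partial Q_z)\subset F(z)$ and $[G]_{\partial Q_z}\le C\ell_z\rho^{-\alpha}$. Extend $G$ to each $Q_z$ by Theorem~\ref{ext}, with $S=F(z)$.

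Let $\Pi_z$ be the coordinatewise projection onto $Q_z$, and define
\[
\tilde f(x)=G\bigl(\Pi_z(z+(x-z)/\eta)\bigr),\qquad x\in Q_z.
\]
The definitions agree on common faces, and \eqref{cell} holds. On the small cube $Q'_z=z+\frac{\eta\rho}2Q$, the mapping $\tilde f$ is a rescaled copy of $G|_{Q_z}$. Each point of $Q_z$ is joined to $Q'_z$ by a level segment of length at most $n\rho$. For neighbors $z,z'$ and $u\in\partial(F(z)\cap F(z'))$, the cubes $Q'_z$ and $Q'_{z'}$ are joined by a straight segment of length $(1-\eta)\rho$ on which $\tilde f=u$.

To lift $[\tilde f(x),y]$ from $x\in Q_z$, first move to $Q'_z$. Follow the segment as long as it stays in $F(z)$. This piece has length at most $40\ell_z$, so it has a lift in $Q'_z$ of length at most $C\eta\rho$. If the piece ends at $u\ne y$, then $u\in\partial F(z)$. Take $z'$ from (iii). Then $u\in\partial(F(z)\cap F(z'))$. By Theorem~\ref{ext}(ii), the lift can be made to end on a straight segment with value $u$ that leads to $Q'_{z'}$. Cross this segment and repeat.

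After each crossing we advance by at least $\rho/L$ in the target, unless $y$ is reached. So there are at most $1+L\|y-\tilde f(x)\|/\rho$ crossings. Each costs at most $(1+C\eta)\rho$, including the lift that follows it.
\end{proof}

\begin{lemma}\label{improve}
Let $f$ be of type $(L,\delta,H)$, where $1\le L\le2$, $H\ge1$, and $0<\delta\le\eta^2$ with $0<\eta\le1/200$. Then there is a mapping $\tilde f$ of type
\[
\bigl((1+C\eta)L,\ C\delta^{1/\alpha},\ C\eta^{-2}H\bigr)
\]
such that $\|\tilde f(x)-f(x)\|\le C\delta\eta^{-1}w(x)$ for all $x$.
\end{lemma}

\begin{proof}
Define $\rho$ by $2H(n\rho)^\alpha=\delta$. Put $\ell_z=\delta\eta^{-1}w(z)$ and $L'=(1+40\eta)L$. Then
\begin{equation}\label{slow}
|\ell_z-\ell_{z'}|\le\eta\|z-z'\|,\qquad
(n\rho)^\alpha[f]_{\bar B(z,n\rho)}\le\tfrac12\eta\ell_z.
\end{equation}
Call a sequence of successive neighbors $z_0,\dots,z_k$, with $k\ge0$, an \emph{admissible path} if
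\[
k\rho\le3\ell_{z_k},\qquad \|f(z_j)-f(z_k)\|\le2\ell_{z_k}\quad(0\le j\le k).
\]
Associate with it the ball
\[
\bar B\bigl(f(z_k),\,10\ell_{z_k}-k\rho/L'\bigr).
\]
Let $F(z)$ be the union of the balls of all admissible paths starting at $z$. By \eqref{slow}, such paths satisfy $|\ell_z-\ell_{z_k}|\le3\eta\ell_{z_k}$, so there are finitely many of them. Each ball contains $\bar B(f(z),5\ell_{z_k})$ and lies in $\bar B(f(z),12\ell_{z_k})$. Hence conditions (i) and (ii) of Lemma~\ref{real} hold.

\begin{claim}
Every $y\in\partial F(z)$ lies in the ball of an admissible path from $z$ with $k\ge1$.
\end{claim}

We need only consider $y$ in the ball of the trivial path. Then $\|y-f(z)\|=10\ell_z$. Put $u=f(z)+(y-f(z))/10$, and take a lift of $[f(z),u]$ from $z$ of length at most $L\ell_z+\delta\le(L+\eta)\ell_z$.

Follow this lift with a lattice point, initially $z$. Whenever a coordinate of the lift differs by $\rho$ from that of the lattice point, move the lattice point one step so that these coordinates agree. Each step uses variation at least $\rho$ in its coordinate. Length in the sum norm is the sum of the coordinate variations, so the resulting path $z_0,\dots,z_k$ satisfies
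\[
k\rho\le(L+\eta)\ell_z,\qquad |\ell_{z_j}-\ell_z|\le3\eta\ell_z.
\]
Each $z_j$ is within $n\rho$ of the lift, and $z_k$ is within $n\rho$ of its endpoint. By \eqref{slow},
\[
d\bigl(f(z_j),[f(z),u]\bigr)\le\eta\ell_z,\qquad \|f(z_k)-u\|\le\eta\ell_z.
\]
So the path is admissible and $k\ge1$. The radius of its ball is at least
\[
\Bigl(10-30\eta-\frac{1+\eta}{1+40\eta}\Bigr)\ell_z\ge(9+\eta)\ell_z\ge\|y-f(z_k)\|.
\]
This proves the Claim.

Deleting $z_0$ from such a path leaves an admissible path from $z_1$. Its ball has the same center, and its radius is larger by $\rho/L'$. Thus condition (iii) holds with $L'$ in place of $L$.

Lemma~\ref{real} now gives $\tilde f$ with the required lifting property, because $\rho\le\delta^{1/\alpha}$. On $Q_z$ we have $\|\tilde f-f\|\le21\ell_z$, which is the uniform estimate. Finally, $\ell_z\rho^{-\alpha}\le C\eta^{-1}Hw(z)$. The H\"older bound follows from \eqref{cell} for points at distance at most $\rho$. For more distant points it follows from the uniform estimate and the H\"older bound for $f$.
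\end{proof}

\begin{theorem}\label{main}
Let $3\le n<m$ and $0<\beta<(n-1)/(m-1)$. There is a locally $\beta$-H\"older mapping $f:\R^n\to\R^m$ such that
\begin{equation}\label{global}
d(x,f^{-1}(y))\le\|y-f(x)\|\qquad\text{for all }x\in\R^n,\ y\in\R^m.
\end{equation}
In particular, $f$ is metrically $\gamma$-regular at every point, in every direction, for every $\gamma\in\,]0,1]$.
\end{theorem}

\begin{proof}
Fix $\alpha\in\,]\beta,(n-1)/(m-1)[$. Let $C\ge1$ dominate the constants in the two lemmas. Put $\eta_k=2^{-k}\eta_0$, with $\eta_0\le1/200$ so small that $\prod_{k\ge0}(1+C\eta_k)\le2$.

Apply Lemma~\ref{real} to the zero mapping, with
\[
F(z)=\bar B(0,w(z)),\qquad \ell_z=w(z)/4,\qquad L=1,\qquad\eta=\eta_0.
\]
Condition (iii) holds because every $z$ has a neighbor with $w(z')=w(z)+\rho$. We obtain a mapping $f_1$ of type $(1+C\eta_0,\delta_1,H_1)$ for some $H_1\ge1$, where $\delta_1=C\rho$ is as small as we wish.

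Define $\delta_{k+1}=C\delta_k^{1/\alpha}$ and $H_{k+1}=C\eta_k^{-2}H_k$, and fix $q\in\,]1,1/\alpha[$. If $\delta_1$ is small enough, then for all $k\ge1$,
\begin{equation}\label{rates}
\delta_k\le\delta_1^{\,q^{k-1}}\le\eta_k^2,\qquad \log H_k=O(k^2).
\end{equation}
Lemma~\ref{improve} therefore yields mappings $f_k$ of type $(L_k,\delta_k,H_k)$, with $L_k\le2$ and
\[
\|f_{k+1}-f_k\|\le C\delta_k\eta_k^{-1}w.
\]
On a fixed unit ball, interpolate between this bound and the $\alpha$-H\"older bound. The $\beta$-H\"older seminorm of $f_{k+1}-f_k$ is then at most a constant times
\[
(\delta_k/\eta_k)^{1-\beta/\alpha}\,H_{k+1}^{\beta/\alpha}.
\]
By \eqref{rates}, these numbers are summable, and so are the uniform bounds. Hence $f_k$ converges locally uniformly to a locally $\beta$-H\"older mapping $f_\infty$.

Given $x$ and $y$, the lifting property provides $x_k$ with $f_k(x_k)=y$ and
\[
\|x_k-x\|\le2\|y-f_k(x)\|+\delta_k.
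\]
Any cluster point $x'$ satisfies $f_\infty(x')=y$ and $\|x'-x\|\le2\|y-f_\infty(x)\|$. Thus $f=2f_\infty$ satisfies \eqref{global}.
\end{proof}

\begin{remark}
The strict inequality $\alpha<(n-1)/(m-1)$ was needed only for the surjection in Lemma~\ref{cable}. Badger and Palmer \cite{BP} (see also \cite{Sh}) construct an $(n-1)/(m-1)$-H\"older surjection of $[0,1]^{n-1}$ onto $[0,1]^{m-1}$. If it is used there, the proof gives a single mapping $f$ that serves for all $\beta<(n-1)/(m-1)$.
\end{remark}

\begin{remark}
The word ``locally'' cannot be omitted. By \eqref{global}, $f(\bar B(0,R))$ contains a ball of radius $R$. If $f$ were uniformly continuous, this image would have volume $O(R^n)$.
\end{remark}

\section{Applications to Perturbed Equations and to the Optimal Value Function}

Let $f$ be given by Theorem~\ref{main}. The usual consequences of metric regularity now apply to an overdetermined system, and we include the short standard proofs. Recall that $x^*\in D^*f(x)(y^*)$ means that $(x^*,-y^*)$ is a Fr\'echet normal to the graph of $f$ at $(x,f(x))$.

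\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] If $x^*\in D^*f(x)(y^*)$, then $\|x^*\|\ge\|y^*\|$ in the dual norms. Thus the coderivative slope of \cite{NTT} is at least $1$ everywhere.
\item[(ii)] If $g:\R^n\to\R^m$ is Lipschitz with constant $\lambda<1$, then, for all $x$ and $y$,
\[
d(x,(f+g)^{-1}(y))\le(1-\lambda)^{-1}\|y-f(x)-g(x)\|.
\]
\item[(iii)] The multifunction $(f+g)^{-1}$ has no continuous selection on any nonempty open set.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) For a unit vector $e$ and $t>0$, choose $x_t$ with $f(x_t)=f(x)-te$ and $\|x_t-x\|\le t$. Then $\langle x^*,x_t-x\rangle+t\langle y^*,e\rangle\le o(t)$, so $\langle y^*,e\rangle\le\|x^*\|$.

(ii) Starting from $x_0=x$, let $x_{k+1}$ be a point of $f^{-1}(y-g(x_k))$ nearest to $x_k$. Then $\|x_{k+1}-x_k\|\le\lambda^k\|y-f(x)-g(x)\|$, and the limit solves the equation.

(iii) A selection would be a continuous injection of an open subset of $\R^m$ into $\R^n$. This contradicts invariance of domain.
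\end{proof}

With $g$ as in (ii), consider the parameterized problem
\[
(\mathcal P_y)\qquad\min_{x\in\R^n}\varphi(x,y)\quad\text{s.t.}\quad f(x)+g(x)=y.
\]

\begin{corollary}
Let $\varphi$ be bounded below and $\mu$-Lipschitz for the norm $\|x\|+\|y\|$. Then every $(\mathcal P_y)$ is feasible. The optimal value function is Lipschitz on $\R^m$ with constant $\mu(1+(1-\lambda)^{-1})$, and hence differentiable almost everywhere.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor}(ii), the feasible sets are nonempty, and each point feasible for $y$ lies within $(1-\lambda)^{-1}\|y-y'\|$ of a point feasible for $y'$. Compare the objective values, and apply Rademacher's theorem.
\end{proof}

\section{Conclusions}

Metric regularity and its coderivative criterion do not limit the number of continuous equations once there are three unknowns. For $3\le n<m$, a $\beta$-H\"older mapping can be globally metrically regular if $\beta(m-1)<n-1$. If $\beta(m-1)>n-1$, it cannot be H\"older metrically regular in any tangent direction. The case of equality remains open.

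\end{document}
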